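# Consensus under Bounded Delays: An Exact Criterion for Directed Networks with Relative Centralities of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral connectivity decides whether a reciprocal network reaches consensus. It no longer does so when opposite couplings differ by unbounded factors. We study this regime for continuous-time averaging with bounded weights and bounded communication delays. We assume that the weights, integrated over time windows, can be balanced by positive masses (for instance, by left Perron vectors) whose pairwise shares have bounded variation. The mass ratios may tend to zero at arbitrary rates, and the links may switch irregularly. Under this assumption we prove a necessary and sufficient condition for consensus in terms of the capacities of moving cuts. The condition does not involve the delays, so bounded delays neither destroy nor create consensus in this class. When it fails, the same cuts identify leaders whose limits are independent and asymptotically enclose all other agents. If the weights follow regular rates up to bounded factors, such as products of powers of $t$ and $\ln t$, the criterion becomes $\int^\infty|\lambda_2(t)|\,dt=\infty$, where $\lambda_2(t)$ is the second eigenvalue of the frozen Laplacian. A three-agent example shows that delay independence can fail if the increments of the shares are only summable with every exponent greater than one.

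## I. Introduction

Averaging over a time-varying graph is a basic mechanism of multi-agent coordination and a standard model of opinion formation. This paper concerns its continuous-time form with delayed communication,
$$
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\big(x_j(t-h_{ij}(t))-x_i(t)\big),\qquad i=1,\dots,n. \tag{1}
$$
Throughout, the weights $A(t)=(a_{ij}(t))$ and the delays are measurable and bounded:
$$
0\le a_{ij}(t)\le\bar a,\qquad a_{ii}\equiv0,\qquad 0\le h_{ij}(t)\le \bar h .
$$
We say that (1) *reaches consensus* if, for every starting time and all initial data, the values $x_i(t)\in\mathbb R$ tend to a common limit.

Call the arc $(j,i)$ persistent if $\int_0^\infty a_{ij}(t)\,dt=\infty$. Consensus requires *integral connectivity*: the persistent arcs must contain a directed spanning tree. Moreau's three-agent example [3] shows that this is not enough. Most sufficient conditions either make the connectivity uniform [3], [4], or limit the imbalance between couplings through cut-balance [5], arc-balance [6], or windowed and approximate reciprocity [7], [8].

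Proskurnikov and Calafiore [1] proved that bounded delays are harmless under windowed type-symmetry and under repeated strong connectivity; see also [2]. They attribute the gap between necessary and sufficient conditions to couplings whose integrals diverge at different rates. This suggests two questions. Exactly how much imbalance can a network tolerate? Does the answer depend on the delays?

Three lines of work address unbounded imbalance. The first gives sufficient conditions, for slowly diverging reciprocity ratios without delays [9] and for polynomially decaying lower bounds on the weights with delays [10]. The second is Sonin's decomposition–separation theorem [11], applied to consensus in [12]. It describes arbitrary undelayed networks by moving groups of agents, but it uses absolute probabilities, which are found only by solving the adjoint dynamics. The third is the theory of simulated annealing [13]–[15]. It gives exact conditions for undelayed Markov chains whose transition probabilities are comparable to powers of one decreasing parameter.

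In this paper we answer both questions for the networks that we call *tame*. These are networks whose weights are balanced, on each time window, by masses $m_i$ such that the shares $m_i/(m_i+m_j)$ have bounded variation. The masses play the role of centralities and can be read off the weights. Theorem 1 gives an exact, delay-independent criterion of consensus for tame networks and describes what happens when it fails. Equal masses give the integral connectivity criterion for reciprocal networks. For weights with regular rates, Theorem 2 turns the criterion into a spectral test, whose undelayed one-parameter case is essentially the annealing criterion. Theorem 3 shows that the exponent one in the bounded variation assumption is sharp.

The main tool is a Lyapunov functional for (1) whose dissipation constant does not depend on the masses. Its undelayed, equal-mass ancestor is the weighted sum of sorted values used by Hendrickx and Tsitsiklis [5]. Applying a concave function to the mass of level sets is also in the spirit of Lovász and Simonovits [16].

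## II. Preliminaries

Let $n\ge2$, $[k:n]=\{k,\dots,n\}$, $V=[1:n]$ and $S^c=V\setminus S$. The indicator vector of $S$ is $\mathbf 1_S$, and $\triangle$ is the symmetric difference. Inequalities between vectors or matrices are entrywise. A superscript $p$ on a weight, mass or state is a time index. A sequence $(c_p)$ has *bounded variation* if $\sum_p|c_{p+1}-c_p|<\infty$. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for a constant $C$.

### A. Matrices and graphs

A nonnegative matrix $B=(b_{ij})$ with zero diagonal has the Laplacian $L[B]=\operatorname{diag}(B\mathbf 1_V)-B$. We number the eigenvalues of $L[B]$ so that
$$0=|\lambda_1(B)|\le|\lambda_2(B)|\le\dots\le|\lambda_n(B)|.$$

A *spanning forest* consists of a set of roots and a parent $j(i)$ for every other node $i$, such that following parents always leads to a root. Its weight is $\prod_i b_{i,j(i)}$. Let $\sigma_r(B)$ be the total weight of the forests with $r$ roots. We use three known facts; see [17] for the first two and [18] for the third.

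- **(F1)** $\det(zI+L[B])=\sum_{r=1}^n\sigma_r(B)z^r$.
- **(F2)** If $m_i$ is the total weight of the forests whose only root is $i$, then $m^\top L[B]=0$.
- **(F3)** Every eigenvalue of $L[B]$ satisfies $\operatorname{Re}\lambda\ge|\lambda|\sin(\pi/n)$.

The identity $m^\top L[B]=0$ says that the flow $m_ib_{ij}$ is balanced at every node, and hence across every cut.

A system of *windows* is a sequence $0=t_0<t_1<\dots$ with $t_p\to\infty$ such that the matrices
$$
A_p=(a^p_{ij})=\int_{t_p}^{t_{p+1}}A(t)\,dt
$$
are uniformly bounded.

**Definition 1.** The function $A(\cdot)$ is *tame* if there are windows, masses $m_i^p>0$, nonnegative matrices $B_p=(b^p_{ij})$ and a constant $K\ge1$ such that:

- **(T1)** $\sum_p\|A_p-B_p\|<\infty$;
- **(T2)** for all $p$ and $S\subseteq V$,
$$\sum_{i\in S,\,j\notin S}m_j^pb^p_{ji}\le K\sum_{i\in S,\,j\notin S}m^p_ib^p_{ij};$$
- **(T3)** for all $i,j$, the sequence $m_i^p/(m_i^p+m_j^p)$ has bounded variation.

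Conditions (T1) and (T2) can be met for any $A(\cdot)$: make the graph of each $A_p$ strongly connected by a summable perturbation and take the masses from (F2). The restriction is that (T3) must hold as well. Multiplying the masses by factors bounded above and away from zero only changes $K$ in (T2), so the exact Perron vectors may oscillate.

By (T3), each ratio $m_i^p/m_j^p$ has a limit in $[0,\infty]$. We can therefore **number the agents so that $m_i^p/m_k^p$ is bounded whenever $i\ge k$**, and we always do so. These bounded ratios have bounded variation, because $s\mapsto s/(1-s)$ is Lipschitz on compact subsets of $[0,1)$.

**Definition 2.** A *moving cut around agent $k$* is a sequence of sets $S_p$ with $k\in S_p\subseteq[k:n]$. Its *capacity* is
$$
\sum_{p=0}^\infty\frac1{m_k^p}\Bigg(\sum_{i\in S_p,\;j\notin S_p}m_i^pa^p_{ij}+\sum_{i\in S_p\triangle S_{p+1}}m_i^p\Bigg). \tag{2}
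$$
Agent $k$ is a *leader* if some moving cut around it has finite capacity. The set of leaders is denoted by $V_*$.

Thus a group pays for listening to outsiders and for changing its membership, and each member's contribution is weighted by its mass. Agent $1$ is always a leader, as the choice $S_p\equiv V$ shows.

**Definition 3.** The function $A(\cdot)$ has *regular rates* if there are windows, matrices $G_p$ and a constant $\kappa\ge1$ such that:

- $\kappa^{-1}G_p\le A_p\le\kappa G_p$ for all $p$;
- each entry of $G_p$ is zero for all $p$ or positive for all $p$;
- if $u_p$ and $v_p$ are products of equally many positive entries of $G_p$, taken at fixed positions with repetitions allowed, then $u_p/(u_p+v_p)$ has bounded variation.

The last condition holds if each ratio $u_p/v_p$ is eventually monotone.

### B. Linear delay systems

Fix a set $T\subseteq V$ and a starting time $t_*$. Prescribe bounded Borel initial functions $y_i$ on $[t_*-\bar h,t_*]$ for $i\in T$, with a jump at $t_*$ allowed. Prescribe also bounded Borel inputs $y_j$ for $j\notin T$. Equations (1) for $i\in T$ are equivalent to
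$$
y_i(t)=\phi_i(t,t_*)y_i(t_*)+\int_{t_*}^t\phi_i(t,s)\sum_ja_{ij}(s)\,y_j(s-h_{ij}(s))\,ds, \tag{3}
$$
where $\phi_i(t,s)=\exp\big(-\int_s^t\sum_ja_{ij}\big)$.

The right-hand side of (3) is an average with nonnegative weights of total mass one. Picard iteration shows that the solution exists, is unique, depends linearly on the data, and is nonnegative for nonnegative data. Hence larger data give a larger solution, which we call the *comparison principle*. Since constants are solutions, every solution stays between the bounds of its data.

## III. Main results

**Theorem 1.** *Let $A(\cdot)$ be tame. For any bounded delays, the following statements hold.*

*(a) For every solution of (1) and every leader $k$, the limit $x_k^*=\lim_{t\to\infty}x_k(t)$ exists.*

*(b) For every solution and every agent $i$,*
$$
\min_{k\in V_*}x_k^*\le\liminf_{t\to\infty} x_i(t)\le\limsup_{t\to\infty}x_i(t)\le\max_{k\in V_*}x_k^* .
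$$

*(c) There is a starting time at which every vector of limits $(x_k^*)_{k\in V_*}$ is produced by some constant initial function.*

*Consequently, (1) reaches consensus if and only if every moving cut around every agent $k\ge2$ has infinite capacity. In particular, it reaches consensus with given bounded delays if and only if it does so without delays.*

**Remark 1.** Windowed type-symmetry and repeated strong connectivity, with the bound on window integrals assumed in [1], both imply (T1)–(T3) with $m_i^p\equiv1$ and $B_p=A_p$. So does windowed cut-balance. For equal masses, a moving cut of finite capacity is eventually constant, and the criterion reduces to integral connectivity. Theorem 1 thus contains the consensus criteria of [1] for equation (1). The differential inequalities also studied in [1] are not treated here, and we do not claim that every uniformly quasi-strongly connected network is tame.

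**Remark 2.** By (b) and (c), $|V_*|$ is the dimension of the solution space modulo solutions tending to zero, maximized over starting times. It therefore does not depend on the choice of windows and masses. Tameness and the set $V_*$ are also preserved when each weight is multiplied by a measurable gain that is bounded above and away from zero.

**Example 1.** Constant cuts do not suffice. Let $1\ge\nu_1\ge\nu_2\ge\dots>0$, and let round $q$ consist of two halves, each of integer length $T_q\ge1$. In half $j\in\{1,2\}$, the only nonzero weights are $a_{3j}=1$ and $a_{j3}=\nu_q$. This network is tame, with unit windows and masses $(1,1,\nu_q)$. Agent 3 is not a leader.

Every moving cut around agent 2 pays at least $\nu_q$ in round $q$. The cut equal to $\{2\}$ in the first half and to $\{2,3\}$ in the second pays $2\nu_q$. Hence consensus holds exactly when $\sum_q\nu_q=\infty$, whatever the lengths $T_q$. Yet if $T_q\ge1/\nu_q$, all four arcs are persistent and both constant cuts around agent 2 have infinite capacity.

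For regular rates, the criterion can be computed from the frozen Laplacians.

**Theorem 2.** *Let $A(\cdot)$ have regular rates. Then it is tame, and $|V_*|$ equals the number of indices $r\in V$ for which $\sum_p|\lambda_r(A_p)|<\infty$. For any bounded delays, consensus is equivalent to each of the conditions*
$$
\sum_p|\lambda_2(A_p)|=\infty,\qquad\qquad \sum_p\frac{\sigma_1(A_p)}{\sigma_2(A_p)}=\infty, \tag{4}
$$
*where $0/0$ is read as $0$.*

**Corollary 1.** *Let $a_{ij}(t)\asymp g_{ij}(t)$, where each $g_{ij}$ is either identically zero or positive and continuous. Suppose that the ratio of any two products of equally many positive $g_{ij}$ is eventually monotone. Then, for any bounded delays, (1) reaches consensus if and only if*
$$
\int_0^\infty|\lambda_2(A(t))|\,dt=\infty .
$$

The corollary applies, on any directed graph, to bounded rates of the form $(t+2)^{-\alpha_{ij}}\ln^{\beta_{ij}}(t+2)$. By (F3), the modulus may be replaced with the real part.

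**Example 2.** Let the nonzero weights be $a_{32}=1$, $a_{23}=(1+t)^{-\alpha}$ and $a_{31}=(1+t)^{-\beta}$, with $\alpha,\beta\ge0$. Integral connectivity means $\max(\alpha,\beta)\le1$. Since $\sigma_1/\sigma_2\asymp(1+t)^{-\alpha-\beta}$, consensus holds exactly when $\alpha+\beta\le1$, for all bounded delays.

Our last result shows that (T3) cannot be weakened by raising the exponent of the increments.

**Theorem 3.** *For every $h>0$ there is a three-agent network that reaches consensus without delays but not with $h_{ij}\equiv h$. It satisfies (T1) and (T2) with masses such that $m_1^p=m_2^p=1$, $m_3^p\to0$, and $\sum_p|m_3^{p+1}-m_3^p|^s<\infty$ for every $s>1$.*

## IV. Technical propositions

The statements of this section are proved in Section V. Let $A(\cdot)$ be tame. Fix an agent $k$ and put
$$
W=[k:n],\qquad \mu_i^p=\frac{m_i^p}{m_k^p}\quad(i\in W),\qquad w_p(S,T)=\sum_{i\in S,\,j\in T}\mu_i^pa_{ij}^p\quad(S\subseteq W,\ T\subseteq V).
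$$
Write $\mu^p(S)=\sum_{i\in S}\mu_i^p$. Let $M$ bound the row sums of all $A_p$, and let $\eta=e^{-M}$. Within a window, the factors $\phi_i$ in (3) lie in $[\eta,1]$.

Drop the terms with $j<k$ on the left of (T2), divide by $m_k^p$, and use (T1). Since the vectors $\mu^p$ are bounded, we obtain
$$
w_p(W\setminus S,S)\le Kw_p(S,S^c)+e_p\quad\text{for all }S\subseteq W,\qquad e_p\ge0,\quad\sum_pe_p<\infty. \tag{5}
$$
Taking $S=\{j\}$ gives
$$
\mu_i^pa_{ij}^p\le KM\mu_j^p+e_p\qquad\text{for all }i,j\in W. \tag{6}
$$

**Proposition 1.** *Consecutive windows can be merged so that every window has length at least $\bar h$, while the following are preserved for every $k$: boundedness of the matrices $A_p$, bounded variation of $\mu^p$, inequality (5) with another summable sequence $e_p$, and the property of being or not being a leader.*

In Lemmas 1 and 2 and in the proof of Theorem 1, all notation refers to the merged windows. The first lemma bounds the effect of outside inputs on a group that starts from zero.

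**Lemma 1.** *Let $T\subseteq W$ and $Q\subseteq T^c$. Let $y$ take values in $[0,1]^n$ and satisfy (1) for $i\in T$ on $[t_p,t_{p+1}]$. Suppose that $y_i=0$ on $[t_p-\bar h,t_p]$ for $i\in T$, and $y_j\equiv0$ for $j\notin T\cup Q$. Then*
$$
\sum_{i\in T}\mu_i^p\max_{[t_p,t_{p+1}]}y_i\le C\big(w_p(T,Q)+e_p\big),\qquad C=C(n,K,M).
$$

We describe a history by two numbers per agent. A *state* is a pair $\zeta=(u,U)$ of vectors indexed by $W$, with $0\le u\le U\le\mathbf 1_W$. Here $u$ bounds the current values and $U$ bounds the recent ones.

Let $y[\zeta]$ solve (1) for $i\in W$ on $[t_p,t_{p+1}]$, with data
$$
y_i(t_p)=u_i,\qquad y_i(t)=U_i\ \ (t<t_p),\qquad y_j\equiv0\ \ (j<k).
$$
Define the next state by
$$
\mathcal T_p\zeta=\Big(y_i[\zeta](t_{p+1}),\ \max_{[t_p,t_{p+1}]}y_i[\zeta]\Big)_{i\in W}.
$$
The map $\mathcal T_p$ is positively homogeneous and subadditive, because $y[\zeta]$ is linear in $\zeta$.

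Regard $\zeta$ as a vector indexed by $\widetilde W=W\times\{1,2\}$, and give both copies of agent $i$ the mass $\mu_i^p$. For a parameter $\rho>1$, set
$$
N_p(s)=\#\{E\subseteq\widetilde W:\mu^p(E)\le s\},\qquad \Phi_p(r)=\int_0^r\rho^{-N_p(s)}ds .
$$
The function $\Phi_p$ is concave, with slopes in $[\rho^{-4^n},1]$. At the mass of *every* nonempty subset of $\widetilde W$, its slope drops by a factor of at least $\rho$. Our Lyapunov functional is
$$
F_p(\zeta)=\int_0^\infty\Phi_p\big(\mu^p\{\zeta>\theta\}\big)\,d\theta .
$$

**Proposition 2.** *On nonnegative vectors, $F_p$ is monotone, positively homogeneous and subadditive. With $\|\zeta\|_p=\sum_i\mu_i^p(u_i+U_i)$,*
$$
\rho^{-4^n}\|\zeta\|_p\le F_p(\zeta)\le\|\zeta\|_p .
$$
*For every state $\zeta$, we have $|F_{p+1}(\zeta)-F_p(\zeta)|\le2(4^n+1)\sum_i|\mu_i^{p+1}-\mu_i^p|$.*

For $S\subseteq S'\subseteq W$ and a state $\zeta=(u,U)$, define
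$$
D_p(S,S')=w_p(S,S^c)+\mu^p(S'\setminus S),\qquad \mathcal D_p(\zeta)=\int_0^1D_p\big(\{u>\theta\},\{U>\theta\}\big)\,d\theta .
$$

**Lemma 2.** *There are $\rho>1$ and $c>0$, depending only on $n$, $K$ and $M$, such that for every $p$ and every state $\zeta$,*
$$
F_p(\mathcal T_p\zeta)\le F_p(\zeta)-c\,\mathcal D_p(\zeta)+2e_p .
$$

The last lemma concerns constant matrices and connects cuts with eigenvalues.

**Lemma 3.** *Let $B$ be a nonnegative matrix with zero diagonal.*

*(i) If $\kappa^{-1}B\le B'\le\kappa B$, then $|\lambda_r(B')|\asymp|\lambda_r(B)|$ for all $r$, with constants depending only on $n$ and $\kappa$.*

*(ii) Let $m$ be a positive vector with $m^\top L[B]=0$ and $m_i\le C_0m_k$ for $i\ge k$. Put*
$$
\gamma_k(S)=\frac1{m_k}\sum_{i\in S,\,j\notin S}m_ib_{ij},\qquad \gamma_k=\min_{S:\;k\in S\subseteq[k:n]}\gamma_k(S).
$$
*Then $|\lambda_r(B)|$ is comparable to the $r$-th smallest of $\gamma_1,\dots,\gamma_n$, with constants depending only on $n$ and $C_0$.*

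## V. Proofs

### A. Proof of Proposition 1

We may assume $\bar h>0$. Let $p_0=0$, and let $p_{q+1}$ be the first index with $t_{p_{q+1}}\ge t_{p_q}+\bar h$. Merge the windows with indices in $J_q=[p_q:p_{q+1}-1]$, and give the merged window the masses $m^{p_q}$.

All but the last of these windows lie in an interval of length $\bar h$. The merged matrices therefore have entries at most $\bar a\bar h+\sup_{p,i,j}a_{ij}^p$. Let $M$ bound their row sums. Passing to a subsequence of the masses preserves bounded variation.

The numbers $\delta_q=\sum_{p\in J_q}\sum_i|\mu_i^{p+1}-\mu_i^p|$ are summable. The flows $\bar w_q$ of the merged windows satisfy
$$
\Big|\bar w_q(S,T)-\sum_{p\in J_q}w_p(S,T)\Big|\le nM\delta_q. \tag{7}
$$
Summing (5) over $J_q$ thus gives (5), and hence (6), for the merged windows, with summable errors $\bar e_q$.

A moving cut for the merged windows defines one for the original windows that is constant on each $J_q$. By (7) and the definition of $\delta_q$, finiteness of the capacity is preserved.

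Conversely, let $(S_p)$ have finite capacity for the original windows, and consider the sets $S_{p_q}$. Let $Z_q=\bigcup_{p\in J_q}(S_p\triangle S_{p+1})\subseteq W$. Then
$$
\mu^{p_q}(Z_q)\le\sum_{p\in J_q}\mu^p(S_p\triangle S_{p+1})+n\delta_q ,
$$
which is summable in $q$. This bounds the membership terms of the new capacity.

In $\bar w_q(S_{p_q},S_{p_q}^c)$, the pairs with $i,j\notin Z_q$ contribute at most $\sum_{p\in J_q}w_p(S_p,S_p^c)+nM\delta_q$. Those with $i\in Z_q$ contribute at most $M\mu^{p_q}(Z_q)$. By (6), those with $j\in Z_q$ contribute at most $nKM\mu^{p_q}(Z_q)+n^2\bar e_q$. All three bounds are summable. ∎

### B. Proof of Lemma 1

We omit the index $p$ on weights, masses and errors. For $i\in T$, let $Y_i$ be the maximum of $y_i$ on the window, and apply (3) at a time when it is attained.

The agents outside $T\cup Q$ and the agents $j\in T$ with $Y_j\le Y_i$ supply values at most $Y_i$. Their total weight in (3) is at most $1-\eta$. Hence
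$$
Y_i\le(1-\eta)Y_i+\sum_{j\in T:\,Y_j>Y_i}a_{ij}Y_j+\sum_{j\in Q}a_{ij}.
$$
Multiplying by $\mu_i$ and using (6) and $Y_j\le1$, we get
$$
\eta\,\mu_iY_i\le KM\sum_{j\in T:\,Y_j>Y_i}\mu_jY_j+ne+w(T,Q).
$$
The claim follows by induction over the at most $n$ agents of $T$, taken in decreasing order of $Y_i$. ∎

### C. Proof of Proposition 2

Monotonicity and homogeneity follow from the definition. The two-sided estimate follows from the bounds on the slopes of $\Phi_p$.

Since $\Phi_p$ is concave, the set function $E\mapsto\Phi_p(\mu^p(E))$ is submodular. Its Lovász extension is $F_p$, and the Lovász extension of a submodular function is convex [19]. Together with homogeneity, this gives subadditivity.

Let $\delta=2\sum_i|\mu_i^{p+1}-\mu_i^p|$. From $p$ to $p+1$, the mass of each subset of $\widetilde W$ changes by at most $\delta$. Thus $N_p$ and $N_{p+1}$ differ on a set of measure at most $4^n\delta$, and $|\Phi_{p+1}-\Phi_p|\le4^n\delta$. The last assertion follows because $\Phi_p$ is 1-Lipschitz and the entries of a state are at most one. ∎

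### D. Proof of Lemma 2

We again omit the index $p$. Any state is a finite combination
$$\zeta=\int_0^1\mathbf 1_{\{\zeta>\theta\}}\,d\theta$$
of indicator states, with nonnegative coefficients of sum at most one. Both $F$ and $\mathcal D$ are additive over this decomposition, and $F\circ\mathcal T$ is subadditive. It therefore suffices to treat $\zeta=(\mathbf 1_S,\mathbf 1_{S'})$ with $S\subseteq S'\subseteq W$. We may assume $S'\ne\emptyset$.

Let $E\subseteq\widetilde W$ be the support of $\zeta$. Write $y=y[\zeta]$, $\zeta'=(u',U')=\mathcal T\zeta$ and $D=D(S,S')$. The mass lost inside $E$ and the mass gained outside it are
$$
\ell=\sum_{\alpha\in E}\mu_\alpha(1-\zeta'_\alpha),\qquad g=\sum_{\alpha\in\widetilde W\setminus E}\mu_\alpha\zeta'_\alpha .
$$

*Lower bound on the loss.* An agent of $W\setminus S$ starts from zero, so (3) gives
$$
u_i'\le U_i'\le1-\eta\qquad\text{for }i\in W\setminus S. \tag{8}
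$$
Consequently, every value received from an agent $j\notin S'$ is at most $1-\eta$. Applying (3) to $1-y$, we find $1-u_i'\ge\eta^2\sum_{j\notin S'}a_{ij}$ for $i\in S$. Counting the first copies of $S$ and the second copies of $S'\setminus S$ gives
$$
\ell\ge\eta^2w(S,V\setminus S')+\eta\,\mu(S'\setminus S).
$$
The only part of $D$ missing on the right is $w(S,S'\setminus S)$. By (6),
$$
w(W,S'\setminus S)\le nKM\mu(S'\setminus S)+n^2e. \tag{9}
$$
Hence $D\le C_1(\ell+e)$, where $C_1=C_1(n,K,M)\ge1$.

*Upper bound on the gain.* Lemma 1 with $T=W\setminus S'$ and $Q=S'$ yields
$$
g\le\mu(S'\setminus S)+2\sum_{i\in W\setminus S'}\mu_iU_i'\le\mu(S'\setminus S)+2C\big(w(W\setminus S',S')+e\big).
$$
Also $w(W\setminus S',S')\le w(W\setminus S,S)+w(W,S'\setminus S)$. By (5) and (9), after enlarging $C_1$, we have $g\le C_1(D+e)$.

*Use of the drop in slope.* Let $r=\mu(E)>0$ and $r(\theta)=\mu\{\zeta'>\theta\}$. Let $\omega\in[\rho^{-4^n},1]$ be the left slope of $\Phi$ at $r$. The right slope there is at most $\omega/\rho$. By concavity,
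$$
\Phi(r(\theta))-\Phi(r)\le\frac\omega\rho\,(r(\theta)-r)_+-\omega\,(r-r(\theta))_+ . \tag{10}
$$
Since $r(\theta)-r\le\mu(\{\zeta'>\theta\}\setminus E)$, we have $\int_0^1(r(\theta)-r)_+d\theta\le g$.

By (8), $\{\zeta'>\theta\}\subseteq E$ whenever $\theta\ge1-\eta$. Therefore
$$
\int_0^1(r-r(\theta))_+\,d\theta\ge\sum_{\alpha\in E}\mu_\alpha\min(1-\zeta_\alpha',\eta)\ge\eta\ell .
$$
Integrating (10) over $[0,1]$, we obtain
$$
F(\zeta')-F(\zeta)\le\omega\Big(\frac{C_1(D+e)}\rho-\frac{\eta D}{C_1}+\eta e\Big).
$$
The choice $\rho=2C_1^2/\eta$ proves the lemma with $c=\rho^{-4^n}\eta/(2C_1)$. ∎

### E. Proof of Theorem 1

Solutions are bounded, so after an affine change we may assume that they take values in $[0,1]$.

Fix $k$. Suppose that states $\zeta^p$ satisfy $\zeta^{p+1}\le\mathcal T_p\zeta^p+\xi^p$ with $\xi^p\ge0$. Proposition 2 and Lemma 2 give
$$
F_{p+1}(\zeta^{p+1})\le F_p(\zeta^p)-c\,\mathcal D_p(\zeta^p)+\|\xi^p\|_p+\varepsilon_p, \tag{11}
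$$
where $\varepsilon_p=2e_p+2(4^n+1)\sum_i|\mu_i^{p+1}-\mu_i^p|$ is summable.

**Step 1: agents that are not leaders.** We show that
$$
k\notin V_*\quad\Longrightarrow\quad\limsup_{t\to\infty} x_k(t)\le\max_{j<k}\limsup_{t\to\infty} x_j(t). \tag{12}
$$
Let $k\ge2$, and suppose that $\max_{j<k}\limsup x_j<\beta<\limsup x_k$ for some $\beta$. For large $p$, define $\zeta^p=(u^p,U^p)$ by
$$
u_i^p=(x_i(t_p)-\beta)_+,\qquad U_i^p=\max_{[t_{p-1},t_p]}(x_i-\beta)_+,\qquad i\in W.
$$
Eventually $x_j-\beta\le0$ for all $j<k$, and the windows have length at least $\bar h$. The comparison principle therefore gives $x_i-\beta\le y_i[\zeta^p]$ on $[t_p,t_{p+1}]$. Since $y[\zeta^p]\ge0$, it follows that $\zeta^{p+1}\le\mathcal T_p\zeta^p$.

Summing (11) with $\xi^p=0$ shows that $\sum_p\mathcal D_p(\zeta^p)<\infty$. By Tonelli's theorem, there is a level $\theta\in(0,\limsup x_k-\beta)$ for which the sets $S_p=\{u^p>\theta\}$ and $S_p'=\{U^p>\theta\}$ satisfy
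$$
\sum_p\big(w_p(S_p,S_p^c)+\mu^p(S_p'\setminus S_p)\big)<\infty. \tag{13}
$$

Since $\mu_k^p=1$, for large $p$ the inclusion $k\in S_p'$ implies $k\in S_p$. Moreover, $S_p\subseteq S_{p+1}'$, and $k\in S_p'$ infinitely often by the choice of $\theta$. Hence $k\in S_p$ for all large $p$.

The inclusion $S_p\subseteq S'_{p+1}$ and (13) also give $\sum_p\mu^{p+1}(S_p\setminus S_{p+1})<\infty$. Next,
$$
\mu^{p+1}(S_{p+1}\setminus S_p)=\mu^{p+1}(S_p\setminus S_{p+1})+\mu^{p+1}(S_{p+1})-\mu^{p+1}(S_p).
$$
The last two terms telescope up to the total variation of $\mu^p$, so the left-hand side is summable too. Using bounded variation once more, we get $\sum_p\mu^p(S_p\triangle S_{p+1})<\infty$.

Set $S_p=\{k\}$ for the finitely many early indices. We have obtained a moving cut of finite capacity around $k$, which proves (12).

**Step 2: leaders.** Let $(S_p)$ be a moving cut of finite capacity around $k$, and let $c_p$ be the $p$-th term of (2). For large $p$, now put
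$$
u_i^p=x_i(t_p),\qquad U_i^p=\max_{[t_{p-1},t_p]}x_i\qquad(i\in S_p),
$$
and $u_i^p=U_i^p=0$ for $i\in W\setminus S_p$.

Let $v$ solve (1) for $i\in S_p$ on $[t_p,t_{p+1}]$, with zero initial functions and inputs $v_j\equiv1$ for $j\notin S_p$. The sum $y[\zeta^p]+v$ satisfies (1) for $i\in S_p$, and its initial functions and inputs dominate those of $x$. Thus $x_i\le y_i[\zeta^p]+v_i$ on this window for $i\in S_p$.

It follows that $\zeta^{p+1}\le\mathcal T_p\zeta^p+\xi^p$, where both entries of $\xi^p$ belonging to agent $i$ equal

- the maximum of $v_i$ on the window, if $i\in S_p$;
- $1$, if $i\in S_{p+1}\setminus S_p$;
- $0$ otherwise.

Lemma 1 with $T=S_p$ and $Q=S_p^c$ gives $\|\xi^p\|_p\le C'(c_p+e_p)$. Also $\mathcal D_p(\zeta^p)\ge U_k^p-u_k^p$, because $\mu_k^p=1$. Hence (11) becomes
$$
F_{p+1}(\zeta^{p+1})\le F_p(\zeta^p)-c\Big(\max_{[t_{p-1},t_p]}x_k-x_k(t_p)\Big)+\varepsilon_p', \tag{14}
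$$
where $\varepsilon'_p$ is summable and does not depend on the solution.

Sum (14) for $x$ and for $1-x$. This shows that the oscillations of $x_k$ over the windows are summable, so $x_k$ converges. Statement (a) is proved. Statement (b) follows by induction on $i$ from (12), applied to $x$ and $1-x$.

**Step 3: independence of the limits.** For each leader $k$, choose a moving cut $(S_p^k)$ of finite capacity. We first make these cuts disjoint.

Let $l<k$ be leaders. Then $l\notin S_p^k$, so $S_p^l\setminus S_p^k$ is a moving cut around $l$. In the notation of Section IV for agent $l$, inequality (5) gives
$$
w_p\big(S_p^l\setminus S_p^k,(S_p^l\setminus S_p^k)^c\big)\le w_p\big(S_p^l,(S_p^l)^c\big)+Kw_p\big(S_p^k,(S_p^k)^c\big)+e_p .
$$
Every change of membership in $S_p^l\setminus S_p^k$ is a change in $S_p^l$ or in $S_p^k$. Since $m_k^p/m_l^p$ is bounded, the new cut has finite capacity. Removing from each cut the cuts of all leaders with larger indices, we may thus assume that the sets $S_p^k$, $k\in V_*$, are pairwise disjoint for each $p$.

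Start a solution at time $t_P$, $P\ge1$, from a constant initial function with values in $[0,1]$, extended constantly to the left. If this function vanishes on $S_P^k$, then $\zeta^P=0$ in Step 2. By (14) and Proposition 2,
$$
0\le x_k^*\le\rho^{4^n}\sum_{p\ge P}\varepsilon_p' .
$$
Choose $P$ so that the right-hand side is at most $1/(2n)$ for every leader.

Consider the solution with initial value $\mathbf 1_{S_P^k}$. It has $x_l^*\le1/(2n)$ for all leaders $l\ne k$. Applying the same bound to $1-x$ gives $x_k^*\ge1-1/(2n)$. As $k$ ranges over $V_*$, these limit vectors form a strictly diagonally dominant, and hence invertible, matrix. Statement (c) follows by linearity.

Finally, if $V_*=\{1\}$, then (a) and (b) give consensus. Otherwise (c) gives a solution with two different limits. ∎

### F. Proof of Lemma 3

We first note how a product determines its factors. For $0\le\alpha_1\le\dots\le\alpha_n$ and $0\le r\le n$,
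$$
\inf_{z>0}z^{-r}\prod_{i=1}^n\max(z,\alpha_i)=\prod_{i>r}\alpha_i .
$$
Indeed, the left-hand expression is never smaller than the right-hand one. Equality is attained, or approached, for $z$ between $\alpha_r$ and $\alpha_{r+1}$, where $\alpha_0=0$ and $\alpha_{n+1}=\infty$.

Suppose that two such sequences satisfy $\prod_i(z+\alpha_i)\asymp\prod_i(z+\beta_i)$ uniformly in $z>0$. Then $\prod_{i>r}\alpha_i\asymp\prod_{i>r}\beta_i$ for all $r$. The sequences thus have equally many zeros, and taking successive quotients gives $\alpha_r\asymp\beta_r$ for every $r$.

Since $\operatorname{Re}\lambda_r\ge0$, we also have
$$
\det(zI+L[B])=\prod_r|z+\lambda_r(B)|\asymp\prod_r\big(z+|\lambda_r(B)|\big),\qquad z>0 .
$$
By (F1), the determinants for $B$ and $B'$ differ by a factor of at most $\kappa^n$. This proves (i).

For (ii), it suffices to prove $\det H\asymp\prod_k(z+\gamma_k)$, where $H=zI+L[B]$. Let $H_k$ be the principal submatrix of $H$ indexed by $[k:n]$. Put $d_k=\det H_k/\det H_{k+1}$, with $\det H_{n+1}=1$, so that $\det H=\prod_kd_k$. We show that $d_k\asymp z+\gamma_k$.

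Define $v$ by $v_j=0$ for $j<k$, $v_k=1$, and $(Hv)_i=0$ for $i>k$. The maximum principle gives $0\le v_i\le1$, and the Schur complement formula gives $(Hv)_k=d_k$. The flow $s_{ij}=m_ib_{ij}$ is balanced, so
$$
m_kd_k=\sum_im_iv_i(Hv)_i=z\sum_im_iv_i^2+\frac12\sum_{i,j}s_{ij}(v_i-v_j)^2 .
$$
For $k\ge2$, the entries of $v$ include $0$ and $1$, so two consecutive values differ by at least $1/n$. The set of agents above this gap contains $k$ and lies in $[k:n]$. Hence
$$d_k\ge z+\frac{\gamma_k}{2n^2}.$$
This also holds for $k=1$, since $\gamma_1=0$.

For the upper bound, let $S$ attain the minimum defining $\gamma_k$. Using the balance of $s$ at each node and then across the cut,
$$
m_kd_k=\sum_{i\in S}m_i(Hv)_i=z\sum_{i\in S}m_iv_i+\sum_{i\in S,\,j\notin S}(s_{ji}v_i-s_{ij}v_j)\le m_k(nC_0z+\gamma_k).\qquad∎
$$

### G. Proof of Theorem 2 and Corollary 1

**Step 1: removing zero entries.** Let $\tau_p\le1$ be the minimum of $1$, the positive entries of $G_p$, and their reciprocals. Replace the zero off-diagonal entries of $G_p$ and $A_p$ by a number $\epsilon_p>0$, and call the resulting matrices $\widetilde G_p$ and $B_p$. By continuity of the spectrum, we can choose $\epsilon_p$ so that
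$$
\epsilon_p\le2^{-p}(\tau_p)^{2p},\qquad \big||\lambda_r(\widetilde G_p)|-|\lambda_r(G_p)|\big|\le2^{-p}\quad\text{for all }r. \tag{15}
$$

The matrices $\widetilde G_p$ retain the last property in Definition 3. To see this, let $u_p$ and $v_p$ be products of $d$ entries. If they contain equally many factors $\epsilon_p$, these factors cancel. If $u_p$ contains more, then $u_p/v_p\le2^{-p}$ for $p\ge d$, so $u_p/(u_p+v_p)$ is summable and has bounded variation. The remaining case is symmetric.

The property extends to polynomials. Let $P$ and $Q$ be nonzero homogeneous polynomials of the same degree, with nonnegative coefficients, evaluated at the off-diagonal entries of $\widetilde G_p$. All ratios of their monomials have limits in $[0,\infty]$. Choose a monomial $v$ among them such that every ratio $u/v$ is bounded. These ratios have bounded variation, and $(P+Q)/v$ is bounded away from zero. Hence $P/(P+Q)$ has bounded variation. In particular,
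$$
\text{at least one of the sequences }P/Q,\ Q/P\text{ is bounded.} \tag{16}
$$

**Step 2: tameness.** Let $m^p$ be the vector (F2) for $\widetilde G_p$. Its entries are positive and are homogeneous polynomials of degree $n-1$, so (T3) holds. Since $\kappa^{-1}\widetilde G_p\le B_p\le\kappa\widetilde G_p$, condition (T2) holds with $K=\kappa^2$. Condition (T1) follows from (15). We number the agents as in Section II.

**Step 3: counting leaders.** Let $\gamma_k^p(S)$ and $\gamma_k^p$ be the quantities of Lemma 3(ii) for $\widetilde G_p$ and $m^p$. The ratio of any two sequences $\gamma_k^p(S)$ and $\gamma_l^p(S')$ with $k,l\ge2$ is a ratio of polynomials of degree $2n-1$. By (16), these finitely many sequences are totally ordered up to constant factors.

In particular, for each $k$ there is a fixed set $S$ with $\gamma_k^p(S)\asymp\gamma_k^p$. If $\sum_p\gamma_k^p<\infty$, this constant cut has finite capacity, because $A_p\le\kappa\widetilde G_p$. Conversely, the $p$-th term of the capacity of any moving cut around $k$ is at least $\kappa^{-1}\gamma_k^p-C\epsilon_p$. Therefore
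$$
k\in V_*\iff\sum_p\gamma_k^p<\infty .
$$

The same ordering provides a fixed permutation $k(1),\dots,k(n)$ such that $\gamma^p_{k(r)}$ is comparable to the $r$-th smallest of $\gamma_1^p,\dots,\gamma_n^p$. By Lemma 3(ii), $\gamma^p_{k(r)}\asymp|\lambda_r(\widetilde G_p)|$. By (15) and Lemma 3(i), this sequence is summable exactly when $|\lambda_r(A_p)|$ is. This proves the formula for $|V_*|$, and Theorem 1 gives the first condition in (4).

If $\lambda_2=0$, then $\sigma_1=0$. Otherwise (F1) and (F3) give
$$
\frac{\sigma_2}{\sigma_1}=\sum_{r\ge2}\operatorname{Re}\frac1{\lambda_r}\asymp\frac1{|\lambda_2|}.
$$
The two conditions in (4) are thus equivalent, and Theorem 2 is proved.

For Corollary 1, choose windows of length at most one on which every positive $g_{ij}$ changes by a factor of at most two. Definition 3 then holds with $G_p=(t_{p+1}-t_p)(g_{ij}(t_p))$. By Lemma 3(i),
$$
|\lambda_2(A_p)|\asymp\int_{t_p}^{t_{p+1}}|\lambda_2(A(t))|\,dt ,
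$$
and Theorem 2 applies. ∎

### H. Proof of Theorem 3

Let round $q=1,2,\dots$ consist of the following three phases.

| Phase | Length | Nonzero weights | Mass $m_3$ |
|---|---|---|---|
| 1 | $q+2h$ | $a_{32}=1$ | $2^{-q}$ |
| 2 | $h/2$ | $a_{31}=1$ | $2^{-q}$ |
| 3 | $h/2$ | $a_{32}=1,\ a_{23}=1/q$ | $1/q$ |

Split each phase into windows of length at most one, and let $m_1^p=m_2^p=1$. For $j=1,2$, put $b_{3j}^p=a_{3j}^p$ and $b_{j3}^p=m_3^pa_{3j}^p$, and let all other entries of $B_p$ vanish.

The flows $m_i^pb_{ij}^p$ are symmetric, which gives (T2). The entries of $B_p-A_p$ add up to $2^{-q}(q+5h/2)$ over round $q$, which gives (T1). The mass $m_3$ tends to zero and makes two jumps of size $O(1/q)$ per round, as required.

Agent 1 is constant. Let $\chi_q$ be the value of agent 2 at the start of round $q$; agent 2 keeps this value during phases 1 and 2.

*Without delays.* By linearity, it suffices to consider $x_1=0$ and $0\le x_2,x_3\le1$. At the end of phase 1 we have $x_3\le\chi_q+e^{-q}$. At the end of phase 2, therefore,
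$$x_2-x_3\ge(1-e^{-h/2})\chi_q-e^{-q}.$$
During phase 3, $x_2$ decreases by this difference multiplied by $(1-e^{-(1+1/q)h/2})/(q+1)$. Hence
$$
\chi_{q+1}\le\Big(1-\frac{(1-e^{-h/2})^2}{q+1}\Big)\chi_q+e^{-q},
$$
and $\chi_q\to0$. The function $\max(x_2,x_3)$ is nonincreasing and tends to zero along the ends of the first phases. Consensus follows, for every starting time.

*With all delays equal to $h$.* Start at time zero from the constant initial function $(0,1,1)$. After the first $h$ units of phase 1, agent 3 receives the constant value $\chi_q$. Thus $|x_3-\chi_q|\le e^{-q}$ during the last $h$ units of that phase.

Every value that agent 2 receives in phase 3 was sent during those last $h$ units. Hence $|\chi_{q+1}-\chi_q|\le e^{-q}$, and
$$\chi_q\ge1-\frac1{e-1}>0\qquad\text{for all }q.$$
Since $x_1\equiv0$, consensus fails. ∎
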